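# The Effect of Memory on Goal-Directed Exploration without Resets

Claude

*Autonomous unpublished manuscript*

Keywords: complexity, goal-directed exploration, homing, memory-bounded agents, Q-hat-learning, Q-learning, reset actions, time-space trade-offs

**Abstract**

Q-learning and Q-hat-learning solve goal-directed exploration tasks in polynomial time, but they store a value for every state-action pair. We ask what an agent can achieve if it cannot afford this table. Take deterministic state spaces with at most $n$ named states, at most $n$ actions per state, and goal distances of at most $d$. The agent knows $n$ and $d$, has $M$ bits of memory, and cannot be reset. We prove that the optimal worst-case number of action executions is

$$n^{\Theta(\log d\,\cdot\,\log n/\log M)}$$

whenever $d\ge\log^3 n$ and $Cd\log d\log^2 n\le M\le n^{1-\varepsilon}$. Here $C$ is an absolute constant and $\varepsilon>0$ is fixed. A deterministic agent attains the upper bound, and the lower bound holds for randomized agents and two actions per state. The classical trade-offs for directed reachability let the algorithm jump back to known states, and a reset action alone changes the complexity in this range to $n^{\Theta(\log d)}$. Non-deterministic state spaces behave differently: every agent with at most $(n-2)/20$ bits needs $2^{\Omega(d)}$ action executions in some of them.

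---

Koenig and Simmons ("The Effect of Representation and Knowledge on Goal-Directed Exploration with Reinforcement-Learning Algorithms: The Proofs," CMU-CS-95-177, 1995) bound the time to reach a goal state by $O(ed)$, where $e$ is the number of state-action pairs. Their bound needs no reset action. It is also the same for Q-learning in deterministic state spaces and for $\hat{\text{Q}}$-learning in non-deterministic ones. With zero-initialized values, both algorithms use a table of $O(e\log d)$ bits.

We show that irreversibility and non-determinism each have a price once the table is gone. For example, let states have $N=\log n$ bits and two actions. Let $d$ and $M$ be polynomial in $N$, with $d\ge N^3$ and $M\ge CdN^3$. Our results then give the following optimal expected complexities.

| State space | With a Q-table | With $M$ bits |
|---|---|---|
| deterministic, with a reset action | $2^{O(N)}$ | $2^{\Theta(N\log N)}$ |
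| deterministic | $2^{O(N)}$ | $2^{\Theta(N^2)}$ |
| non-deterministic | $2^{O(N)}$ | $2^{\Theta(d)}$ |

Our main contribution is the middle row and the trade-off that extends it to larger $d$ and $M$. The first row is essentially classical, and the last has a short proof.

The closest earlier work concerns directed reachability. Savitch (JCSS, 1970) gave the basic small-space algorithm, and Barnes, Buss, Ruzzo and Schieber (SIAM J. Comput., 1998) gave a time-space trade-off. These algorithms can read any part of the graph at any time, as can recent variants with catalytic memory (Edenhofer, arXiv:2602.21088; Chmel et al., arXiv:2602.21089). The automata of Cook and Rackoff (SIAM J. Comput., 1980) and Poon (FOCS, 1993) follow edges, but can jump back to marked nodes. For these automata, Edmonds, Poon and Achlioptas (SIAM J. Comput., 1999) proved a tight time bound of $2^{\Omega(\log^2 n)}$ for space $n^{1-\varepsilon}$. With jumps, however, Savitch's recursion finds a goal at distance $d$ in time $n^{O(\log d)}$. Our lower bound exceeds this whenever $M=n^{o(1)}$, and our upper bound uses no jumps.

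Memory bounds for agents that only walk are known for anonymous graphs (Fraigniaud and Ilcinkas, STACS, 2004; Fraigniaud, Ilcinkas, Peer, Pelc and Peleg, Theor. Comput. Sci., 2005). We know of no earlier quasi-polynomial bound for such an agent in general directed graphs with memory nearly linear in $d$.

Several of our tools are borrowed:

- Homing as a substitute for resets is due to Rivest and Schapire (Inf. Comput., 1993).
- Merging by coin flips and delaying large components come from parallel graph algorithms (Miller and Reif, FOCS, 1985; Johnson and Metaxas, FOCS, 1991).
- Rebuilding paths from a few stored states is familiar from heuristic search (Zhou and Hansen, IJCAI, 2003).
- The lower bound uses the progress method of Borodin and Cook (SIAM J. Comput., 1982). Its inner recursion is modeled on that of Edmonds, Poon and Achlioptas.

The new parts are a table that stores escape routes at graded resolutions, and an outer recursion that makes mistakes expensive to undo.

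Our model is as follows. States have distinct names in $\{1,\dots,n\}$, and each has between $1$ and $n$ numbered actions. Action $a$ in state $s$ leads to a state in $succ(s,a)$, which is a singleton in deterministic state spaces. The goal distance $gd(s)$ is the smallest number of action executions with which an informed agent can be sure to reach a goal state from $s$. We assume $gd(s)\le d$ for all $s$, so that the state space is safely explorable. Throughout, $n\ge4$, $2\le d<n$, and logarithms are binary.

In each step, the agent observes the name of its state and the number of actions there. From these and its $M$ memory bits, it chooses an action and new memory contents. Its program may depend on $n$, $d$ and $M$. It cannot mark states, and only action executions are counted. In the lower bounds, it may also consult a clock and an unlimited random string for free.

We begin with a search procedure that needs resets and turn it into an algorithm, Alg1, that does not. Alg2 is a faster implementation of Alg1. We next construct and analyze hard state spaces. The complexity results come last, as Theorems 10 to 13. State spaces are deterministic except in Theorem 12.

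For the algorithms, we merge all goal states into one absorbing state named $0$ and set $k:=\lceil\log d\rceil$. A *word* is a sequence over $\{0,\dots,n\}$. The agent executes it symbol by symbol, skipping $0$ and every symbol that is not an action of the current state. We write $h\cdot p$ for the state reached from $h$ by the word $p$. An *experiment* at $h$ executes a word $p$, notes $h\cdot p$, and then tries to return to $h$.

The procedure $\mathrm{Find}(r,p,x)$ is Savitch's recursion, expressed through experiments at $h$:

- If $r=0$, make the experiments $pa$ for $a=0,\dots,n$, and return $a$ as soon as $h\cdot pa=x$.
- If $r>0$, do the following for $y=0,\dots,n$. Call $\mathrm{Find}(r-1,p,y)$. If it returns $q$, call $\mathrm{Find}(r-1,pq,x)$. If that returns $q'$, return $qq'$.

The call fails if it has nothing to return.

**Theorem 1** *If every experiment returns to $h$, then $\mathrm{Find}(r,p,x)$ makes at most $n^{2r+2}$ experiments. If $x$ is within distance $2^r$ of $h\cdot p$, it returns a word $q$ of length $2^r$ with $h\cdot pq=x$, and its last experiment is $pq$. Otherwise it fails.*

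Proof by induction on $r$: The case $r=0$ holds by definition, with the symbol $0$ covering distance zero. For $r>0$, the state $x$ is within distance $2^r$ of $h\cdot p$ exactly if some $y$ splits the trip into two parts of length at most $2^{r-1}$. The number of experiments is at most $(n+1)(2n+2)^r\le n^{2r+2}$. ∎

A *plan of resolution* $r\le k$ is a list of states $x_1,\dots,x_t$ with $t\le2^{k-r}$. Running it means computing $q_i:=\mathrm{Find}(r,q_1\cdots q_{i-1},x_i)$ for $i=1,\dots,t$. The *full plan* has resolution $k$ and the single entry $0$.

To run a plan, the agent stores the plan, the recursion stack, and the current word with the states along it. This takes $O(d\log n)$ bits, since all words on the stack are parts of the current word.

**Theorem 2** *Suppose that a plan of resolution $r$ is interrupted at some experiment. For every $r'\le r$, the stored data determine a plan of resolution $r'$ whose run arrives at the same experiment after making only a subsequence of the earlier ones.*

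Proof: Exactly one call of the form $\mathrm{Find}(r',p,x)$ is active. We claim that $p=q_1\cdots q_{t-1}$, where the $q_i$ were returned, in this order, by completed calls $\mathrm{Find}(r',q_1\cdots q_{i-1},x_i)$.

This holds for $r'=r$. It carries over from $r'$ to $r'-1$ for two reasons. Each $q_i$ is the concatenation of the results of two subcalls. The active subcall either has prefix $p$, or has prefix $pq$ where $q$ is the result of the preceding subcall.

The states $x_i=h\cdot q_1\cdots q_i$ are stored, $x$ is on the stack, and $t2^{r'}\le2^k$. The plan $x_1,\dots,x_{t-1},x$ repeats exactly these completed calls and then the active one. ∎

Algorithm **Alg1** builds its own substitute for a reset. Its parameters are an integer $\kappa\ge0$ and colorings $\chi_0,\dots,\chi_{J-1}:\{0,\dots,n\}\to\{0,1\}$, where $J:=\lceil7\log n\rceil$. Let $\Lambda:=\kappa+\lfloor k/3\rfloor$.

Alg1 consists of the call $\mathrm{Home}(J)$. The procedure $\mathrm{Home}(j)$ calls $\mathrm{Move}(0),\dots,\mathrm{Move}(j-1)$ in turn. When $\mathrm{Move}(j)$ is called in state $h$, it does the following:

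1. If $h=0$ or $\chi_j(h)=1$, return.
2. Run the full plan at $h$, using $\mathrm{Home}(j)$ as the attempt to return to $h$. Keep initially empty sets $W_\Delta$ for $1\le\Delta\le\min(j,\Lambda)$. After each experiment:
   - If the agent is not in $h$, return. The call and the experiment are said to *escape*.
   - Otherwise, add to each $W_\Delta$ the state in which this $\mathrm{Home}(j)$ called $\mathrm{Move}(j-\Delta)$. If now $|W_\Delta|=4^\Delta$ for some $\Delta$, return. The call is said to *give up*.

Step 2 ends in one of these two ways. Otherwise, by Theorem 1, some experiment would reach the goal state, and that experiment escapes.

Fix a family $\mathcal F$ of $O(\log n)$ colorings such that, for all $x\ne y$, at least a fifth of them have $\chi(x)=0$ and $\chi(y)=1$. A random family has this property with positive probability, by Hoeffding's inequality and a union bound.

**Theorem 3** *For every state space and every $\kappa$, there are $\chi_0,\dots,\chi_{J-1}\in\mathcal F$ for which Alg1 reaches the goal state from every state.*

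Proof: Let $H_j$ be the set of non-goal states in which $\mathrm{Home}(j)$ can end, over all initial states. We choose the colorings one at a time so that $|H_j|\le0.9^jn$. This holds for $j=0$.

Assume that it holds up to $j$. For $h\in H_j$, let $f(h)\in H_j\cup\{0\}$ be the state in which Step 2 of $\mathrm{Move}(j)$ would end. It does not depend on $\chi_j$. Let $Y\subseteq H_j$ contain the states in which Step 2 would give up.

Each $h\in Y$ has a set $W_\Delta\subseteq H_{j-\Delta}$ of size $4^\Delta$. The calls $\mathrm{Move}(j-\Delta),\dots,\mathrm{Move}(j-1)$ carry every member of this set to $h$. For fixed $\Delta$, the sets of different $h$ are therefore disjoint, and

$$|Y|\le\sum_{\Delta=1}^{j}4^{-\Delta}|H_{j-\Delta}|\overset{\text{Assumption}}{\le}0.9^jn\sum_{\Delta\ge1}3.6^{-\Delta}\le\tfrac12\,0.9^jn .$$

Every $h\in H_j\setminus Y$ has $f(h)\neq h$. By averaging, some $\chi_j\in\mathcal F$ satisfies $\chi_j(h)=0$ and $\chi_j(f(h))=1$ for at least a fifth of these states. Call their set $P$. $\mathrm{Move}(j)$ takes each $h\in P$ either to the goal state or to a state of $H_j\setminus P$ that it leaves fixed. Thus

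$$|H_{j+1}|\le|H_j\setminus P|\le\tfrac45|H_j|+\tfrac15|Y|\le0.9^{j+1}n .$$

Since $0.9^7<1/2$, the set $H_J$ is empty. ∎

The *task* $(i,x)$ stands for a call of $\mathrm{Move}(i)$ in state $x$, and $i$ is its *level*. We treat the outermost $\mathrm{Home}(J)$ as a call of level $J$ with one experiment. The *children* of a task are the tasks that its experiments call directly in Alg1. Its *descendants* are its children, their children, and so on.

**Theorem 4** *For $1\le\Delta\le\Lambda$, a task of level $j$ has at most $8^\Delta$ descendants of level $j-\Delta$.*

Proof: Each experiment contributes one child of level $j-\Delta$. Before the last experiment, there are fewer than $4^\Delta$ different ones, so there are at most $4^\Delta$ in total. A chain of children that descends by $\Delta$ levels splits $\Delta$ into positive parts. There are $2^{\Delta-1}$ such splittings, and each accounts for at most $4^\Delta$ descendants. ∎

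Alg1 solves the same tasks many times. Algorithm **Alg2** remembers their solutions, in less detail the further below the remembering call they lie.

Every active call has a table, which is discarded when the call returns. If the call has level $j$, its table has an entry for each task of level $j-\Delta$, $1\le\Delta\le\Lambda$, that has been completed since the call began. The entry is

- the mark "stay," if the task did not escape;
- the word of the escaping experiment, if it escaped and $\Delta\le\kappa$;
- a plan of resolution $3(\Delta-\kappa)$ that leads to the escaping experiment as in Theorem 2, if it escaped and $\Delta>\kappa$.

A new call looks for its task in the tables of the active calls. If there is no entry, it follows Steps 1 and 2. Otherwise it uses the entry of the innermost call that has one. Depending on that entry, it returns at once, makes the one stored experiment, or runs the stored plan until an experiment escapes. Before returning, it supplies the entries for its task that the active calls still lack.

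**Theorem 5** *Alg2 is well defined. Each call makes a subsequence of the experiments that Alg1 makes for the same task, and ends in the same state. Alg2 needs $O(8^\kappa d\log d\log^2n)$ bits.*

Proof: We prove the first two claims by induction on the level and, within a level, on time. By the claims for lower levels, every experiment has the same result as in Alg1. A call without an entry thus behaves as in Alg1.

An entry was written by an earlier call for the same task. A mark "stay" is therefore correct, and a stored word is the escaping experiment of Alg1. By Theorem 2, a stored plan makes some of the non-escaping experiments of Alg1 and then the escaping one.

The missing entries can always be supplied. If no entry was used, an escaping call ran the full plan, whose resolution is $k\ge3(\Lambda-\kappa)$. If the entry of a call $u$ was used, then every active call that lacks an entry began after $u$ and has a lower level than $u$. It needs only the mark, the word, or a plan of lower resolution, which Theorem 2 provides.

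It follows that each table contains only descendants of its task. By Theorem 4, the entries with $\Delta\le\kappa$ take $O(8^\kappa2^k\log n)$ bits altogether. For each of the at most $k/3$ larger values of $\Delta$, they take

$$O\big(8^\Delta\,2^{k-3(\Delta-\kappa)}\log n\big)=O(8^\kappa2^k\log n)$$

bits. The sets $W_\Delta$ and the data for running a plan fit into the same bound. At most $J+1$ calls are active at any time. ∎

**Theorem 6** *For all colorings and initial states, Alg2 executes at most $n^{O(k+Jk/(k+\kappa))}$ actions.*

Proof: A call is *long* if it runs a plan or is the outermost call, and *short* otherwise. Every call except the outermost is *attached* to the current experiment of the innermost long call that strictly encloses it.

A short call makes at most one experiment, and an experiment directly makes one call of each lower level. A call attached to a given experiment is therefore determined by the set of levels on the way down to it. So fewer than $2^J$ calls are attached to any experiment. Let $X_i$ be the total number of experiments made by long calls of level $i$, with $X_J=1$. Then Alg2 executes at most $2^k2^J\sum_iX_i$ actions.

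Let $c$ be a long call for a task $(i,x)$. For fixed $i$, at most $n$ such calls are the first call for their task. Together they make at most $n^{2k+3}$ experiments.

For any other $c$, let $u$ be the innermost call that encloses both $c$ and an earlier call for $(i,x)$. Let $i+\Delta$ be its level. No active call inside $u$ has an entry for $(i,x)$. There are three cases:

- If $\Delta\le\kappa$, then $c$ finds a mark or a word in the table of $u$. This is impossible, since $c$ is long.
- If $\kappa<\Delta\le\Lambda$, then $c$ runs a plan of resolution $3(\Delta-\kappa)$.
- If $\Delta>\Lambda$, then $c$ runs the full plan, and $k\le3\Delta$.

Thus $\Delta>\kappa$, and $c$ makes at most $n^{2\min(k,3\Delta)+2}$ experiments by Theorem 1.

Let $v$ be the call made directly by $u$ that equals or encloses $c$. By the choice of $u$, the call $c$ is the first call for $(i,x)$ within $v$. Also, $v$ is attached to an experiment of a long call of some level $j\ge i+\Delta$. Given $i$ and that experiment, $c$ is determined by $v$ and $x$, for which there are at most $2^Jn$ choices. Consequently,

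$$X_i\le n^{2k+3}+\sum_{j=i+\kappa+1}^{J}2^J\,n^{2\min(k,\,3(j-i))+3}\,X_j .$$

Expanding this recurrence gives at most $2^J$ terms, one for each chain $i=i_0<\dots<i_t\le J$ whose gaps exceed $\kappa$. The term of such a chain is at most $n^{2k+3}(2^Jn^3)^t\,n^{2\rho}$, where $\rho:=\sum_{l=1}^{t}\min(k,3(i_l-i_{l-1}))$. We have

$$t\le\frac J{\kappa+1}\le\frac{Jk}{k+\kappa}\qquad\text{and}\qquad\rho\le\min\Big(3J,\frac{Jk}{\kappa+1}\Big)\le\frac{6Jk}{k+\kappa}.$$

The theorem follows because $2^J\le2n^7$. ∎

We now construct the hard state spaces. Fix $0<\varepsilon<1$, let $n$ be sufficiently large in terms of $\varepsilon$, and assume $\log^3n\le d\le M\le n^{1-\varepsilon}$. Let $m$ and $w$ be the largest powers of two with $m\le n^{\varepsilon/8}$ and $w\le n^{1-\varepsilon/2}$, and set

$$b:=12M,\qquad\mu:=\frac m{128},\qquad K:=\Big\lfloor\frac{\varepsilon\log d}{16}\Big\rfloor,\qquad L:=\Big\lfloor\frac{\varepsilon\log n}{8\log(2b)}\Big\rfloor .$$

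Then $K\ge1$, $\mu\ge32$, and $bm^3\le w$.

Every state has two actions, and it *leads to* a state if both actions do. A *fan* from $s$ to a list of states is a balanced binary tree of actions with root $s$, new inner states, and the listed states as leaves. The states and their names are fixed in advance. Only successors are random, and all random choices are uniform and independent.

The state space consists of a goal state and of *rooms*, which form a complete $2b$-ary tree of height $L$. Leaves have height $0$. Each room contains a state called its *door* and a *bundle* of order $K$. A bundle has $w$ *lanes*, each with an entry and an exit. The actions of its exits are supplied by the surrounding structure.

- In a bundle of order $0$, each lane consists of just its entry and its exit. A random one of the entry's two actions goes to the exit. The other *drops* the agent to the door of a random child room, or to the room's own door at height $0$.
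- A bundle of order $\ell\ge1$ contains one *front* bundle and two *back* bundles of order $\ell-1$. Its entries are those of the front bundle, and its exits are $w$ new states. They are connected as follows.
  - There are $w$ *live* slots, one for each lane, and $w$ *dead* slots, divided into $w/m$ *packs* of size $m$. A random bijection assigns the $2w$ back lanes to these slots.
  - Each lane $i$ draws a random pack. Let $B_i$ consist of the $m$ back lanes of this pack and the live back lane of $i$.
  - A fan goes from the exit of front lane $i$ to the entries of the lanes in $B_i$, ordered by name.
  - The exit of the live back lane of $i$ leads to exit $i$. The exits of dead back lanes lead to the door of the room.

A fan goes from each door to the entries of the room's bundle of order $K$. The exits of this bundle lead to the door of the parent room. In the root room, one random exit leads to the goal state and the others lead to the root's door, which is the start state.

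**Theorem 7** *For every outcome of the random choices,*

1. *a path that enters a bundle and reaches its exit $i$ without leaving it has entered at entry $i$, and*
2. *there are at most $n$ states, and all goal distances are at most $d$.*

Proof:

1. This is clear for order $0$. In a bundle of higher order, let the path enter at entry $i'$. By induction, it leaves the front bundle through exit $i'$, enters a back lane in $B_{i'}$, and reaches the exit of that same lane. This lane is live, since otherwise the path would leave the bundle. So it leads to exit $i'$, and $i'=i$.

2. The sizes of the bundles satisfy $z_0=2w$ and $z_\ell=3z_{\ell-1}+wm$, so $z_K\le3^Kwm$. There are at most $2(2b)^L$ rooms. The number of states is thus $O((2b)^L3^Kwm)=O(n^{1-\varepsilon/8})$.

   Let $\lambda_0:=1$ and $\lambda_\ell:=2\lambda_{\ell-1}+\log m+2$. By induction, every lane of order $\ell$ can be crossed with $\lambda_\ell$ actions. Likewise, $\lambda_\ell$ actions suffice to get from any state of the bundle to one of its exits or to the door. All goal distances are therefore at most $(L+2)(\lambda_K+\log w+1)=O(d^{1/16}\log^2n)$. This is at most $d$, since $\log^2n\le d^{2/3}$. ∎

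Let $E(j,\ell)$ be the set of exits of all bundles of order $\ell$ in rooms of height $j$. Fix an agent and its random string. A *configuration* consists of a state, the memory contents, and the time. Together with the state space, it determines the rest of the run. In the next two theorems, the configuration is fixed before the state space is drawn.

**Theorem 8** *Fix a configuration, a height $j$, and $1\le\ell\le K$. With probability at least $1-2^{-3M}$, every initial part of the run from this configuration that visits $b$ different states of $E(j,\ell)$ visits more than $\mu b$ different states of $E(j,\ell-1)$.*

Proof: Fix all random choices except the bijections and pack choices of the bundles of order $\ell$ at height $j$. A *query* is a first visit to a state of $E(j,\ell-1)$. If the run begins inside a fan whose root is such a state, that root counts as an extra query at the beginning.

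A *front query*, at the exit of front lane $i$, reveals the pack of $i$ and the set $B_i$. A *back query* reveals where the exit of that back lane leads. These answers determine the run. It suffices to consider the first $\nu:=\mu b+1\le mb/64$ queries.

By Theorem 7, every back query concerns a member of a revealed set $B_i$. There is at most one exception, which can arise if the run begins inside a back bundle.

A front query is a *collision* if an earlier front query in the same bundle revealed the same pack. We declare lanes of order $\ell$ *exposed* by the following rules, applied in this order.

- If the exceptional query finds the live back lane of $i$, then $i$ is exposed.
- After a collision, all front-queried lanes of that bundle with that pack are exposed. At most two of them are newly exposed.
- A front-queried lane $i$ that is not yet exposed becomes exposed once $m/2$ members of $B_i$ have been queried.

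The lanes exposed by the last rule have disjoint sets $B_i$, so there are at most $2\nu/m\le b/32$ of them. A back query is *lucky* if it finds the live back lane of a front-queried lane that is not yet exposed.

Given all earlier answers, a front query is a collision with probability at most $\nu m/w\le2/m$, since its pack is independent of these answers.

Now let $i$ be front-queried and not exposed, and suppose that its live back lane has not been queried. The set $B_i$ is disjoint from all other revealed sets. Exchanging the slots of two unqueried members of $B_i$ thus preserves both the probability of the outcome and all answers so far. The live back lane of $i$ is therefore uniformly distributed over the more than $m/2$ unqueried members. Hence a back query is lucky with conditional probability at most $2/m$.

Every visited state of $E(j,\ell)$, except possibly the first state of the run, is entered from its live back lane. Its lane was then either exposed or found by a lucky query. Let $Z$ be the number of collisions and lucky queries. At most $2+b/32+2Z$ states of $E(j,\ell)$ are visited, so visiting $b$ of them requires $Z\ge b/4$. This has probability at most

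$$\binom{\nu}{b/4}\Big(\frac2m\Big)^{b/4}\le\Big(\frac{24\nu}{bm}\Big)^{b/4}\le2^{-b/4}=2^{-3M}.\qquad∎$$

**Theorem 9** *Fix a configuration and a height $j\ge1$. With probability at least $1-2^{-3M}$, every initial part of the run from this configuration that visits $16b$ different states of $E(j,0)$ visits at least $b$ different states of $E(j-1,K)$.*

Proof: Fix all random choices except those of the lanes of order $0$ at height $j$. Stop the run when it has visited $16b$ different states of $E(j,0)$. A *trial* is the first action execution in the entry of one of these lanes. If the run gets as far as being stopped, it contains at least $16b-1$ trials.

Suppose that the trials so far have dropped the agent into fewer than $b$ different rooms. Given the past, the next trial is a drop with probability $1/2$, and its destination is uniform among $2b$ rooms. It therefore drops the agent into a new room with probability at least $1/4$. The probability that $16b-1$ trials take place and produce fewer than $b$ different rooms is thus at most

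$$\Pr\big[\mathrm{Bin}(16b-1,\tfrac14)<b\big]\le2^b(7/8)^{16b-1}\le2^{-b}.$$

The stopped run ends at height $j$. After a drop into a room, the agent can regain height $j$ only through an exit of that room's bundle of order $K$. Different rooms have different exits. ∎

The complexity results now follow.

**Theorem 10** *There is a constant $C$ such that, for $d\ge\log n$ and $Cd\log d\log^2n\le M\le n$, a deterministic agent with $M$ bits reaches a goal state in every deterministic state space after at most $n^{O(\log d\cdot\log n/\log M)}$ action executions.*

Proof: Let $\kappa\ge0$ be maximal with $C8^\kappa d\log d\log^2n\le M$. The agent runs Alg2 once for each sequence in $\mathcal F^J$, each time from wherever the previous run ended. It stores the index of the current sequence in $O(\log n\log\log n)$ bits. By Theorem 5, $M$ bits suffice if $C$ is large enough. By Theorems 3 and 5, one of the runs reaches the goal state.

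There are $n^{O(\log\log n)}$ runs. By Theorem 6, the total number of action executions is $n^{O(\log\log n+k+Jk/(k+\kappa))}$. Since $d\ge\log n$, we have $\log\log n\le k$, and the maximality of $\kappa$ gives $\log M=O(k+\kappa)$. Since $M\le n$, each term of the exponent is $O(\log d\cdot\log n/\log M)$. ∎

**Theorem 11** *Fix $0<\varepsilon<1$, let $n$ be sufficiently large, and let $\log^3n\le d\le M\le n^{1-\varepsilon}$. For every randomized agent with $M$ bits, there is a deterministic state space with two actions per state in which its expected number of action executions is $n^{\Omega(\log d\cdot\log n/\log M)}$. The implied constant depends only on $\varepsilon$.*

Proof: Let $T:=(\mu^K/16)^{L+1}$. Then $T=n^{\Omega(\log d\cdot\log n/\log M)}$, and $T\le2^{\log^2n}$ because $d\le M$.

Fix the random string and draw the state space. At most $n2^MT$ configurations have a time less than $T$. Applying Theorems 8 and 9 to all of them, for all $j$ and $\ell$, gives at most $2^{2M}$ statements, since $M\ge\log^3n$. They all hold with probability at least $1-2^{-M}$.

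The exit of the root room that leads to the goal state is independent of all other choices and has no influence until it is visited. With probability at least $1-b/w$, the agent therefore cannot finish before it has visited $b$ different states of $E(L,K)$.

Both events occur together with probability at least $1/2$. Assume that they do, and that the agent finishes after fewer than $T$ action executions. Every consecutive segment of its run is then an initial part of the run from one of the configurations above.

A segment that visits $xy$ different states of a set can be cut into $x$ disjoint segments that visit $y$ different states of the set each. Take a segment that visits $b$ different states of $E(j,K)$. Applying Theorem 8 for $\ell=K,\dots,2$ yields $\mu^{K-1}$ disjoint segments with $b$ different states of $E(j,1)$ each. One more application yields $\mu^K/16$ disjoint segments with $16b$ different states of $E(j,0)$ each. If $j\ge1$, each of these visits $b$ different states of $E(j-1,K)$ by Theorem 9.

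Repeating this for $j=L,\dots,0$ yields $T$ disjoint segments, each containing an action execution. This is a contradiction. So the expected number of action executions, averaged over the random string and the state space, is at least $T/2$. Some state space attains this average. ∎

The next theorem covers very small memories and non-deterministic state spaces. It uses a widened version of the usual combination lock.

**Theorem 12** *Every randomized agent with $M$ bits needs at least $2^{(d-1)/5-2}$ expected action executions in some state space with two actions per state, which is (a) deterministic if $M\le(d-1)/10$, and (b) possibly non-deterministic if $M\le(n-2)/20$.*

Proof: Let $D:=d-1$. Take $\omega:=1$ in case (a) and $\omega:=\lfloor(n-2)/D\rfloor$ in case (b). In both cases, $M\le\omega D/10$.

The state space has a start state, $D$ layers of $\omega$ states, and a goal state. Both actions of the start state can lead to any state of the first layer. In each state of a layer, one action is chosen at random to be correct. It can lead to any state of the next layer, or it leads to the goal state from the last layer. The other action leads to the start state. All goal distances are at most $d$. Nature picks successors uniformly at random.

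Fix the random string. Let $p_{t,z}$ be the probability, over nature's choices, that the agent passes all layers without a mistake when it is in the start state at time $t$ with memory $z$. It is a function of the correct actions.

Let $g:=\lceil\omega/2\rceil$ and draw $g$ independent sequences with one state from each layer. Along each sequence, the agent's actions up to its first mistake are determined by $t$, $z$ and the sequence. If the sequences contain $V$ different states, all $g$ attempts succeed with probability at most $2^{-V}$ over the correct actions. Each of the $gD$ drawn states is new with conditional probability at least $1/2$. Hence $\mathbb E[p_{t,z}^{\,g}]\le\mathbb E[2^{-V}]\le(3/4)^{gD}$, and

$$\mathbb E\Big[\max_zp_{t,z}\Big]\le\Big(\sum_z\mathbb E[p_{t,z}^{\,g}]\Big)^{1/g}\le2^{M/g}(3/4)^D\le2^{-D/5}.$$

Summing over $t$, the agent finishes within $\lfloor2^{D/5-1}\rfloor$ action executions with probability at most $1/2$. The theorem follows by averaging. ∎

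(With two actions per state, a random walk follows an optimal policy for the next $d$ steps with probability at least $2^{-d}$. It thus needs at most $d2^d$ expected action executions, so the exponent in Theorem 12 has the right order.)

**Theorem 13** *Fix $0<\varepsilon<1$, let $n$ be sufficiently large, and let $d\ge\log^3n$ and $Cd\log d\log^2n\le M\le n^{1-\varepsilon}$. In deterministic state spaces, the optimal worst-case expected number of action executions of agents with $M$ bits is*

1. *$n^{\Theta(\log d\cdot\log n/\log M)}$ without a reset action, and*
2. *$n^{\Theta(\log d)}$ if every state has an additional, known action that leads to the start state.*

*Both statements hold for deterministic and for randomized agents. The implied constants depend only on $\varepsilon$.*

Proof: The first part combines Theorems 10 and 11.

For the upper bound of the second part, the agent runs the full plan at the start state and resets after every experiment. Theorem 1 gives the bound.

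For the lower bound, use the hard state spaces with $L:=0$. A reset then leads to the door of the only room and leaves every bundle, so the proofs of Theorems 7 and 8 are unaffected. Theorem 9 is not needed, and the proof of Theorem 11 gives the bound $\mu^K/32=n^{\Omega(\log d)}$. ∎

For deterministic state spaces, we have not determined the constants in the exponents or the complexity for $d<\log^3n$. The memory sizes between $(d-1)/10$ and $Cd\log d\log^2n$, and those between $n^{1-\varepsilon}$ and the size of the Q-table, are also not covered by our tight bounds.
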